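# Uniqueness and Nonuniqueness for Four-Dimensional Variational Data Assimilation on Chaotic Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly constrained variational data assimilation, with a smooth invertible model and the usual least squares cost function, has a unique solution for Lebesgue almost every initial condition. Attractors of dissipative models are Lebesgue null sets, so it is natural to ask whether Lebesgue measure can be replaced by an SRB measure of the model. It is shown that in general it cannot. For an explicit family of solenoid attractors in $\mathbb R^3$ with Lyapunov exponents $\chi_1>0>\chi_2>\chi_3$, almost sure uniqueness holds for all $C^1$ observation functions if and only if $\chi_1\ge\chi_2-\chi_3$. Below this threshold, and for any window length, $C^{1,1}$ observation functions are constructed which give several global minimizers, for an open set of observations and a set of initial conditions of measure arbitrarily close to one. Conversely, consider a compactly supported ergodic hyperbolic SRB measure of a smooth diffeomorphism of $\mathbb R^d$, with simple negative exponents, whose conditional measures on stable and strong stable manifolds of dimension at least two vanish on smooth hypersurfaces. Almost sure uniqueness is proved if $\chi_1+\dots+\chi_{d-2}>\min\{-\chi_{d-1},\chi_{d-1}-\chi_d\}$. The examples show that this threshold is sharp for $d=3$.

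**Key words.** data assimilation, value function, SRB measure, Lyapunov exponents, differences of convex functions

**AMS subject classifications.** 37N35, 37D25, 37C40, 49J52, 86A22

## 1. Introduction

Data assimilation combines a dynamical model with noisy observations in order to estimate the orbit that produced them; see [12] for its role in weather prediction. In *weakly constrained four-dimensional variational assimilation* (WC-4DVar), the estimate is defined as the minimizer of a cost function which penalizes observation error and model error. For nonlinear problems this function need not be convex, and one has to ask whether the definition singles out an orbit.

Let $E=\mathbb R^d$, $d\ge2$, be the state space, with Euclidean norm $|\cdot|$, and let the *model* $f$ be a $C^\infty$ diffeomorphism of $E$. A cost function is specified by a window length $n$, a $C^1$ *observation function* $h:E\to\mathbb R^{d'}$, observations $y_1,\dots,y_n$, and symmetric matrices $G_k\ge0$ and $B_k>0$.

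**Problem 1 (WC-4DVar).** *Given $\xi\in E$, minimize*
$$J=\frac12\sum_{k=1}^n(h(x_k)-y_k)^TG_k(h(x_k)-y_k)+\frac12\sum_{k=1}^nu_k^TB_ku_k\tag{1}$$
*subject to $x_0=\xi$ and $x_k=f(x_{k-1})+u_k$ for $k=1,\dots,n$.*

Let $\Sigma$ be the set of $\xi$ for which there is more than one global minimizer. Bröcker [2] proved that minimizers exist and that $\Sigma$ has Lebesgue measure zero, and gave a symmetric example in which $\Sigma$ is not empty. Continuous time is treated in [3]. Initial conditions, however, are usually produced by running the model. For a chaotic dissipative model, the natural distribution of such states is a Sinai–Ruelle–Bowen (SRB) measure $\mu$ [19], which lives on a set of volume zero. This paper asks whether the result of [2] can be improved to $\mu(\Sigma)=0$.

The best previous information known to us comes from convex analysis. By a theorem of Zajíček [20], the points where a convex function is not differentiable lie on countably many *DC hypersurfaces*, that is, graphs of differences of convex functions; see [4] for applications to value functions. It follows that $\mu(\Sigma)=0$ if $\mu$ vanishes on DC hypersurfaces, for instance if its dimension exceeds $d-1$. Gigli [9] showed that the same class of measures governs the validity of Brenier's theorem in optimal transport. These results do not say which attractors of smaller dimension have this property. In other directions, nonuniqueness for particular targets in nonlinear tracking problems is proved in [5, 16], and almost sure uniqueness with respect to absolutely continuous data in [6]. The question of which self-affine sets are, or lie on, smooth curves is studied in [1, 8].

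We find that the answer depends on the Lyapunov exponents $\chi_1\ge\dots\ge\chi_d$ of $\mu$ through the condition
$$\chi_1+\dots+\chi_{d-2}>\min\{-\chi_{d-1},\ \chi_{d-1}-\chi_d\}.\tag{2}$$
The first entry of the minimum corresponds to the known criterion, since a dimension above $d-1$ forces $\chi_1+\dots+\chi_{d-1}>0$ [14]. The second entry appears to be new. For $d=3$ with two negative exponents, it compares the entropy with the gap between these exponents.

In section 2 we prove a dichotomy for compactly supported ergodic measures without atoms. Either $\mu(\Sigma)=0$ for every cost function (1), or $\mu(\Sigma)$ can be made arbitrarily close to one, simultaneously for an open set of observations (Proposition 2.2 and Theorem 2.3). Section 3 shows that (2) implies the first alternative for hyperbolic SRB measures, under a simplicity assumption on the negative exponents and a nonflatness assumption (Theorem 3.1). Section 4 contains solenoids in $\mathbb R^3$ which satisfy these assumptions and for which we decide exactly which alternative holds (Theorem 4.1). They give counterexamples that cannot be explained by a smooth surface of symmetry, and they show that (2) is sharp in dimension three (Corollary 4.4). They also include attractors of dimension arbitrarily close to one on which uniqueness holds almost surely. Section 5 discusses background error, more general costs, and the limits of our results.

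## 2. Existence of multiple solutions

The following is assumed throughout.

**Hypothesis 1.** *The Borel probability measure $\mu$ is invariant and ergodic under $f$, has compact support, and has no atoms.*

We call a function $\Phi$ *semiconvex* if it is locally the sum of a convex and a smooth function. We write $\partial\Phi(x)$ for its subdifferential and $S(\Phi)$ for the set where $\Phi$ is not differentiable, or equivalently where $\partial\Phi$ has more than one element. Semiconvexity is preserved by sums, by composition with smooth maps on the right, and by multiplication with smooth nonnegative functions. Further, $S(\Phi_1+\Phi_2)=S(\Phi_1)\cup S(\Phi_2)$; see [4, Chaps. 2 and 3]. The next term is borrowed from [9].

**Definition 2.1.** *The measure $\mu$ is* regular *if $\mu(S(\Phi))=0$ for every semiconvex $\Phi:E\to\mathbb R$.*

It suffices to test convex functions. Indeed, $\Phi+C|\cdot|^2$ is convex on a large ball for large $C$, and can be extended from there by its supporting affine functions. The following is the argument of [2].

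**Proposition 2.2.** *If $\mu$ is regular, then $\mu(\Sigma)=0$ for every cost function (1).*

*Proof.* Eliminate the $u_k$ and put $z=f(\xi)$. Then $J=\frac12z^TB_1z-z^TB_1x_1+R(x_1,\dots,x_n)$, where $R$ does not involve $z$. The function $\Phi(z)=\sup_{x_1,\dots,x_n}(z^TB_1x_1-R)$ is finite and convex, and every minimizer satisfies $B_1x_1\in\partial\Phi(z)$. Thus $x_1$ is determined if $z\notin S(\Phi)$. The necessary conditions
$$\mathrm Df(x_k)^TB_{k+1}u_{k+1}=B_ku_k+\mathrm Dh(x_k)^TG_k(h(x_k)-y_k),\qquad 1\le k<n,$$
then determine $x_2,\dots,x_n$. Hence $\Sigma\subset f^{-1}(S(\Phi))$, which is a null set. ∎

The converse holds in a strong form.

**Theorem 2.3.** *Suppose that $\mu$ is not regular. Let $n\ge1$ and $0<\varepsilon<1$, and take $B_k=I$ and $G_k=1$. Then there are a compactly supported $C^{1,1}$ function $h:E\to[0,1]$ and a compact set $\Xi$ with $\mu(\Xi)>1-\varepsilon$ such that Problem 1 has at least two global minimizers whenever*
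$$\xi\in\Xi,\qquad y_1>\varepsilon,\qquad y_2,\dots,y_n\le0.$$

In particular, if $\xi$ has law $\mu$ and the observations carry independent additive Gaussian noise, then nonuniqueness has positive probability.

The idea is to build $h$ so that most states have two nearest points on each relevant level set of $h$. We use Ilmanen's lemma [7]: if $\tau_-\le\tau_+$ on an open set, and $\tau_-$ and $-\tau_+$ are semiconvex there, then some $\tau$ with locally Lipschitz derivative satisfies $\tau_-\le\tau\le\tau_+$ on that set.

*Proof. Step 1: localization.* Take a semiconvex $\Phi_0$ with $\mu(S(\Phi_0))>0$. The function $\sum_{k=0}^m\Phi_0\circ f^k$ has singular set $\bigcup_{k=0}^mf^{-k}S(\Phi_0)$, whose measure tends to one by ergodicity. So there is a convex $\Phi$ with $\mu(S(\Phi))>1-\varepsilon/2$. Periodic points form a null set by Hypothesis 1. Measurable selection and Lusin's theorem give a compact set $A_0$ without periodic points, with $\mu(A_0)>1-\varepsilon/2$, and continuous maps $g,\nu:A_0\to E$ such that $\nu(p)\ne0$ and $g(p)\pm\nu(p)\in\partial\Phi(p)$.

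Take a cubic grid of mesh $\ell$, put $r=\varepsilon\ell/(8d)$, and remove from $A_0$ all points at distance less than $2r$ from a grid hyperplane. On average over translations of the grid, this removes measure at most $4dr/\ell=\varepsilon/2$. For a suitable translation we are left with a compact set $A$ with $\mu(A)>1-\varepsilon$. It consists of finitely many compact pieces $A_i$, $i\ge1$, of diameter at most $\sqrt d\,\ell$ and mutual distance at least $4r$.

Pick $p_i\in A_i$ and define
$$\Phi_i(x)=\frac{2}{|\nu(p_i)|}\big(\Phi(x)-\Phi(p_i)-g(p_i)\cdot(x-p_i)\big).$$
For $p\in A_i$ we have $\tilde g(p)\pm\tilde\nu(p)\in\partial\Phi_i(p)$, where $\tilde g=2(g-g(p_i))/|\nu(p_i)|$ and $\tilde\nu=2\nu/|\nu(p_i)|$. As $\ell\to0$, uniformly on $A$,
$$\tilde g\to0,\qquad|\tilde\nu|\to2,\qquad0\le\Phi_i(p)\le\tilde g(p)\cdot(p-p_i)=o(r).$$
Fix $\ell$ so small that $r<\varepsilon$, $|\tilde g|<\frac12$, $|\tilde\nu|>\frac32$, and
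$$\rho(p):=\sqrt{r^2-2r\Phi_i(p)}\in[\tfrac34r,r]\qquad\text{for }p\in A_i.$$
Since $A_0$ is compact and has no periodic points, we may also require that the $r$-neighborhood of each piece be disjoint from its own images under $f,\dots,f^{n-1}$.

*Step 2: two rays from each point.* For $p\in A_i$, the segment with endpoints $r(\tilde g(p)\pm\tilde\nu(p))$ has its midpoint inside, and its endpoints outside, the sphere of radius $\rho(p)$ about the origin. It therefore meets this sphere in two points $\rho(p)v^\pm(p)$, where $v^+\ne v^-$ are unit vectors depending continuously on $p$. Let $w$ be either of these points. Then $w/r\in\partial\Phi_i(p)$, so for $q\in A_i$,
$$|p+w-q|^2\ge\rho(p)^2-2w\cdot(q-p)\ge\rho(p)^2-2r(\Phi_i(q)-\Phi_i(p))=\rho(q)^2.$$
For $q$ in another piece, $|p+w-q|\ge3r\ge\rho(q)$. Put
$$K=\{p+\rho(p)v^\pm(p):p\in A\},\qquad\tau_-(x)=\max_{q\in A}(\rho(q)-|x-q|),\qquad\tau_+(x)=\operatorname{dist}(x,K).$$
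We have shown that $\tau_-\le0$ on $K$. As $\tau_-$ is 1-Lipschitz, $\tau_-\le\tau_+$. On $O=E\setminus(A\cup K)$, both $\tau_-$ and $-\tau_+$ are maxima of functions with locally uniformly bounded Hessians, hence semiconvex. Let $\tau$ be given on $O$ by Ilmanen's lemma. At the points
$$x^\pm(p,t)=p+(\rho(p)-t)v^\pm(p),\qquad0<t<r/2,$$
we have $t\le\tau_-\le\tau_+\le t$. These points lie in $O$, because $\tau_-\le0$ on $K$ and $\tau_-\ge\frac34r$ on $A$. Thus $\tau(x^\pm(p,t))=t$.

*Step 3: the observation function.* Choose numbers $t_i$ independently and uniformly in $(0,r/2)$, and let $Z_i=\{x^\pm(p,t_i):p\in A_i\}$. Fix $p\in A_i$, $x=x^\pm(p,t_i)$, and $1\le k<n$. Then $f^k(x)\notin Z_i$ by the choice of $\ell$. For $j\ne i$, the event $f^k(x)\in Z_j$ forces $t_j=\tau_-(f^k(x))$ and so has probability zero. By Fubini's theorem we can fix the $t_i$ so that, for almost every $p\in A$, none of these events occurs.

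Let $A'$ be a compact set of such $p$ with $\mu(A')>1-\varepsilon$, and let $Z$ be the compact set of the corresponding points $x^\pm(p,t_i)$. Then $Z$ has an open neighborhood $U\subset O$, consisting of points at distance less than $r$ from $A$, such that
$$f^k(U)\cap U=\emptyset\qquad\text{for }1\le k<n.\tag{3}$$
Let $U_i$ be the part of $U$ near $A_i$. Take a smooth $\zeta:E\to[0,1]$ with compact support in $U$ and equal to one near $Z$. Choose $s>0$ so that $t_i+s<r/2$ and $\zeta(x^\pm(p,t))=1$ for all $i$, $p\in A'\cap A_i$, and $t\in[t_i,t_i+s]$. Let $\phi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[s,\infty)$. Define $h=\zeta\,\phi(\tau-t_i)$ on $U_i$ and $h=0$ outside $U$. Put $\Xi=f^{-1}(A')$.

*Step 4: the minimizers.* Let $p=f(\xi)\in A'\cap A_i$, and let $x$ minimize the cost of the first step,
$$J_1(x)=\tfrac12|x-p|^2+\tfrac12(h(x)-y_1)^2.$$
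As $t$ runs through $[t_i,t_i+s]$, the function $h(x^\pm(p,t))=\phi(t-t_i)$ takes every value in $[0,1]$, including $c=\min\{y_1,1\}>r$. Hence $J_1(x)<\frac12c^2+\frac12(y_1-c)^2\le\frac12y_1^2$, and so $h(x)>0$.

Let $t$ be the largest number in $[t_i,t_i+s]$ with $\phi(t-t_i)=h(x)$. If $x\in U_i$, then $\phi(\tau(x)-t_i)\ge h(x)$, which gives
$$t\ge\tau(x)\ge\tau_-(x)\ge\rho(p)-|x-p|.$$
If $x\in U_j$ with $j\ne i$, then $|x-p|\ge3r$. In both cases $|x-p|\ge\rho(p)-t$. Therefore the two distinct points $x^\pm(p,t)\in U$ also minimize $J_1$.

Continue from either point with $u_2=\dots=u_n=0$. By (3), $h(x_k)=0$ for $k\ge2$, so step $k$ costs $\frac12y_k^2$. This is the least possible, since $h\ge0\ge y_k$. Both orbits are global minimizers. ∎

## 3. Uniqueness of solutions

We now ask which SRB measures are regular.

**Hypothesis 2.** *There are positive and negative Lyapunov exponents, and none is zero. The negative exponents are distinct, except that $\chi_{d-1}=\chi_d$ is allowed. The measure $\mu$ is SRB, that is, its conditional measures on unstable manifolds are absolutely continuous.*

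Let $E_i(x)$ be the Oseledets space of $\chi_i$. For $\chi_i<0$ and almost every $x$, the set
$$W_i(x)=\Big\{z:\limsup_{m\to\infty}\tfrac1m\log|f^mz-f^mx|\le\chi_i\Big\}$$
is an immersed $C^\infty$ manifold, tangent at $x$ to the sum of the $E_j(x)$ with $\chi_j\le\chi_i$ [17]. We fix a measurable partition subordinate to these manifolds [13, 14] and denote its conditional measures by $\mu^i_x$.

**Hypothesis 3.** *For each $i<d$ with $\chi_i<0$ and almost every $x$, the measure $\mu_x^i$ vanishes on all $C^\infty$ hypersurfaces of $W_i(x)$.*

**Theorem 3.1.** *Under Hypotheses 1–3 and condition (2), the measure $\mu$ is regular. Hence, for every cost function (1), Problem 1 has a unique minimizer for $\mu$-almost every $\xi$.*

If there is only one negative exponent, then Hypothesis 3 and (2) hold automatically. Otherwise we write $a=-\chi_{d-1}$ and $b=-\chi_d$, so that $0<a\le b$. We need two results from smooth ergodic theory. They are usually stated on compact manifolds and apply here because $\mu$ has compact support.

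*Entropy and dimension* [13, 14]. There are numbers $\gamma_i\in[0,1]$, one for each index $i$ with $\chi_i<0$, such that
$$\sum_{\chi_i<0}\gamma_i|\chi_i|=\sum_{\chi_i>0}\chi_i,\tag{4}$$
both sides being the entropy. For almost every $x$, the ball of radius $r$ about $x$ in $W_i(x)$ has $\mu_x^i$-measure $r^{\delta_i+o(1)}$ as $r\to0$, where $\delta_i=\sum_{j:\chi_j\le\chi_i}\gamma_j$.

*Linearization* [11, Thm. 2.5, Cors. 2.4 and 2.6]. If $b<2a$, there is a measurable family of $C^\infty$ diffeomorphisms $\psi_x:T_xW_{d-1}(x)\to W_{d-1}(x)$, defined for almost every $x$, with
$$\psi_x(0)=x,\qquad f\circ\psi_x=\psi_{f(x)}\circ\mathrm Df(x).\tag{5}$$

Fix a convex $\Phi$. We say that $\Phi$ has a *corner along* a subspace $F$ at $x$ if there are $g^\pm\in\partial\Phi(x)$ with $g^+-g^-$ not orthogonal to $F$. The restriction of $\Phi$ to any smooth submanifold with tangent space $F$ at $x$ then has two distinct subgradients at $x$. Suppose that $F(x)$ is a measurable field and that such corners occur with positive measure. Then measurable selection and Lusin's theorem give a compact set of such points, of positive measure, on which $F$ and $g^\pm$ are continuous. We call it a *corner set*.

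We will test corner sets with random points. Let $z$ have law $\mu$ and, given $z$, let $z',z''$ be independent with law $\mu^i_z$. Given the element of the partition that contains them, the three points are independent and identically distributed. For every Borel set $A$ and every $m$, Jensen's inequality gives
$$\mathbb P(f^mz,f^mz',f^mz''\in A)=\int\mu^i_x(f^{-m}A)^3\,d\mu(x)\ge\mu(A)^3.\tag{6}$$

**Lemma 3.2.** *Let $\chi_i<0$ be a simple exponent, and assume $\gamma_d>0$ if $i=d$. Then at almost every $x$ there is no corner along $E_i(x)$.*

*Proof.* Put $W_{d+1}(z)=\{z\}$ and $\chi_{d+1}=-\infty$. Almost surely $z'\in W_i(z)\setminus W_{i+1}(z)$. This follows from Hypothesis 3 if $i<d$ and from $\delta_d>0$ if $i=d$. Let $v_m=f^mz'-f^mz$ and $\lambda=\limsup\frac1m\log|v_m|$. Then $\chi_{i+1}<\lambda\le\chi_i$, where for $i=d$ we use that $f^{-1}$ is Lipschitz on the support of $\mu$.

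A classical Perron-type argument gives the direction of $v_m$. We have $v_{m+1}=\mathrm Df(f^mz)v_m+O(|v_m|^2)$. For each exponent $\chi$, let $v_m^\chi$ be the corresponding Oseledets component at $f^mz$, and put $q_m=\mathrm Df^m(z)^{-1}v_m^\chi$. The Oseledets projections grow subexponentially along the orbit, so
$$|q_{m+1}-q_m|\le e^{m(2\lambda-\chi+o(1))}.$$
If $\chi<\lambda$, summation gives $|v_m^\chi|\le e^{m(\max\{\chi,2\lambda\}+o(1))}$. If $\chi\ge\lambda$, then $q_m$ has a limit $q$, and
$$|v_m^\chi-\mathrm Df^m(z)q|\le e^{m(2\lambda+o(1))}.$$
Here $q=0$ if $\chi>\lambda$. Since $2\lambda<\lambda$ and $v_m$ has upper rate $\lambda$, there must be an exponent equal to $\lambda$ for which $q\ne0$. Thus $\lambda=\chi_i$, and almost surely the angle between $v_m$ and $E_i(f^mz)$ tends to zero.

Suppose that $A$ is a corner set for $E_i$. For $x,x'\in A$, convexity gives $(g^\pm(x')-g^\mp(x))\cdot(x'-x)\ge0$. By uniform continuity of $g^\pm$,
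$$|(g^+(x)-g^-(x))\cdot(x'-x)|=o(|x'-x|)$$
uniformly as $|x'-x|\to0$. Hence the angle between a short secant $x'-x$ of $A$ and the line $E_i(x)$ is bounded away from zero. It follows that $\mathbb P(f^mz,f^mz'\in A)\to0$, contradicting (6). ∎

If $\gamma_d=0$, secants do not detect the most contracted direction. We use areas of triangles instead; compare [15], where areas serve to measure the curvature of convex curves. A *DC graph* in the plane is the graph, over an open interval of either coordinate axis, of a difference of two convex functions. Part (a) of the next lemma is the planar case of the argument in [20].

**Lemma 3.3.** (a) *Let $\varphi$ be convex on a bounded open rectangle, and let $q_1<q_2$. The points at which $\varphi$ has a subgradient with second component at most $q_1$, and another with second component at least $q_2$, lie on a single DC graph. In particular, $S(\varphi)$ is covered by countably many DC graphs.*

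(b) *Let $\Gamma=\{(s,\eta(s))\}$ be a DC graph and $\nu$ a finite Borel measure in the plane. For $\nu$-almost every $(s,\eta(s))\in\Gamma$ there is a constant $C$ such that, for all small $r$ and $I=[s-r,s+r]$,*
$$\operatorname{osc}_I\eta'\le C\,\nu(\Gamma\cap(I\times\mathbb R)).$$

*Proof.* (a) The functions $\eta_j(s)=\inf_t(\varphi(s,t)-q_jt)$ are finite and convex. At a point $(s,t)$ as described, both infima are attained at $t$, so $(q_2-q_1)t=\eta_1(s)-\eta_2(s)$. For the last assertion, use rational $q_j$ and both orderings of the coordinates.

(b) The oscillation is at most $|\eta''|(I)$, where $|\eta''|$ is a Radon measure. Differentiate this measure with respect to the projection of $\nu|_\Gamma$ onto the $s$-axis. The derivative is finite almost everywhere. ∎

**Lemma 3.4.** *Suppose that $\chi_{d-1}<0$ and $a\delta>b-a$, where $\delta=\min\{\delta_{d-1},1\}$. Then at almost every $x$ there is no corner along the plane $F(x)=T_xW_{d-1}(x)$.*

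*Proof.* The assumption gives $b<2a$, so (5) is available. Suppose that $A$ is a corner set. For $x\in A$, define the measurable function
$$T(x,r)=\max\{|w\wedge w'|:\ w,w'\in F(x),\ |w|,|w'|\le r,\ \psi_x(w),\psi_x(w')\in A\}.$$
We claim that, for almost every $x\in A$,
$$T(x,r)\le r^{2+\delta+o(1)}\qquad\text{as }r\to0.\tag{7}$$

Fix a typical element of the partition, its conditional measure $\nu$, and a smooth chart of its leaf. In the chart, $\Phi$ becomes convex near any given point after a quadratic function is added. At $\nu$-almost every point of $A$, the two subgradients induced by $g^\pm$ are distinct. They depend continuously on the point, so by Lemma 3.3(a) all points of $A$ in some neighborhood within the leaf lie on one DC graph. Countably many such neighborhoods suffice.

A triangle with vertices on this graph over $I=[s-r,s+r]$ has area at most $Cr^2\operatorname{osc}_I\eta'$. The graph is locally Lipschitz, so Lemma 3.3(b) and the dimension formula bound this by $r^{2+\delta_{d-1}+o(1)}$ at $\nu$-almost every point. Changing to the coordinates $\psi_x$ multiplies lengths and areas by bounded factors and adds $O(r^3)$ to areas. This proves (7).

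Fix a small $\varepsilon>0$. There are $r_0>0$ and $A'\subset A$ of positive measure such that $T(x,r)\le r^{2+\delta-\varepsilon}$ for $x\in A'$ and $r\le r_0$. Take $z,z',z''$ as in (6), with $i=d-1$. The image of a line under $\psi_z$ is a smooth curve. By Hypothesis 3, the vectors $\psi_z^{-1}(z')$ and $\psi_z^{-1}(z'')$ are therefore almost surely linearly independent. Let $w_m',w_m''$ be their images under $\mathrm Df^m(z)$. By the Oseledets theorem, almost surely for all large $m$,
$$|w'_m|,|w''_m|\le e^{-m(a-\varepsilon)},\qquad|w'_m\wedge w''_m|\ge e^{-m(a+b+\varepsilon)}.$$
By (5), $\psi_{f^mz}$ maps $w_m',w_m''$ to $f^mz',f^mz''$. Applying (6) to $A'$, we obtain for large $m$
$$e^{-m(a+b+\varepsilon)}\le e^{-m(a-\varepsilon)(2+\delta-\varepsilon)}.$$
Letting $\varepsilon\to0$ gives $b-a\ge a\delta$, a contradiction. ∎

*Proof of Theorem 3.1.* It suffices to exclude corners, almost everywhere, along subspaces that together span $E$. Along the unstable space, this follows from Rademacher's theorem on unstable manifolds and the SRB property.

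If $\chi_d$ is the only negative exponent, then $\gamma_d>0$ by (4), and Lemma 3.2 finishes the proof. Otherwise, Lemma 3.2 deals with all negative exponents $\chi_i$ with $i\le d-2$. It also deals with the last two if $a<b$ and $\gamma_d>0$.

In the remaining cases, $a=b$ or $\gamma_d=0$. Then (4), the bounds $\gamma_i\le1$, and (2) give
$$a\delta_{d-1}=a\gamma_{d-1}+b\gamma_d\ge\chi_1+\dots+\chi_{d-2}>\min\{a,b-a\}.$$
If $a=b$, this shows that $a\delta>0=b-a$. If $\gamma_d=0$, then $\delta=\delta_{d-1}\le1$, so the minimum cannot equal $a$, and again $a\delta>b-a$. In both cases Lemma 3.4 applies. ∎

## 4. Examples

**A flat example.** Take a diffeomorphism of the plane with a hyperbolic SRB measure, for instance one with a Plykin attractor, and add a third coordinate evolving by $t\mapsto\beta t$, $0<\beta<1$. The SRB measure lives on $\{t=0\}$, and $\Phi=|t|$ shows that it is not regular. Yet (2) holds if $\log\beta$ is close to the negative exponent of the planar map. Thus Hypothesis 3 cannot be omitted.

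**Solenoids.** Our main example satisfies Hypothesis 3. Let $Q=[-\frac32,\frac32]^2$, and regard $N=(\mathbb R/2\pi\mathbb Z)\times Q$ as a solid torus in $\mathbb R^3$ through
$$(\theta,X,Y)\mapsto((3+X)\cos\theta,\ (3+X)\sin\theta,\ Y).$$
For $0<\alpha<\frac13$ and $0<\beta\le\alpha/2$, define
$$f(\theta,X,Y)=(3\theta,\ \alpha X+\cos\theta,\ \beta Y+\sin2\theta).\tag{8}$$

This map sends $N$ into its interior, and it is injective. Indeed, two angles with the same image can be written as $\phi\pm\pi/3$. The corresponding images of $Q$ are rectangles of width $3\alpha<1$ and height $3\beta<\frac12$, whose centers differ by $\sqrt3(-\sin\phi,\cos2\phi)$. If $\sqrt3|\sin\phi|<1$, then $\sqrt3\cos2\phi>1/\sqrt3>\frac12$. So the rectangles are disjoint.

The term $\sin2\theta$ is chosen so that $f$ extends to a diffeomorphism of $\mathbb R^3$. The vertical projection of the image of the core circle has exactly two crossings, at $\theta=\pm\pi/3$ and $\theta=\pm2\pi/3$. The strand moving inward is the upper one at the first crossing and the lower one at the second. The image is therefore an unknot with a diagram of writhe zero. Since $f$ preserves orientation and the vertical direction, both $f$ and the inclusion of $N$ are orientation preserving tubular neighborhoods of unknots with framing zero. They are isotopic, and the isotopy extension theorem provides the extension [10, Chaps. 4 and 8].

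For $\theta\in[0,2\pi]$ and $\omega\in\{0,1,2\}^{\mathbb N}$, put $\theta_0=\theta$, $\theta_j=(\theta_{j-1}+2\pi\omega_j)/3$, and
$$X_\omega(\theta)=\sum_{j\ge1}\alpha^{j-1}\cos\theta_j,\qquad Y_\omega(\theta)=\sum_{j\ge1}\beta^{j-1}\sin2\theta_j.$$
Let $\theta$ and the $\omega_j$ be independent and uniformly distributed. The law $\mu$ of $(\theta,X_\omega(\theta),Y_\omega(\theta))$ is the natural extension of Lebesgue measure under angle tripling, and it is the SRB measure of the attractor. The derivative of (8) is triangular, so the exponents are $\log3$, $\log\alpha$, and $\log\beta$.

The slices $\{\theta\}\times Q$ form a partition subordinate to the stable manifolds. Its conditional measures are the laws $\mu_\theta$ of $(X_\omega(\theta),Y_\omega(\theta))$, whose supports we denote by $\Lambda_\theta$. They have no atoms and depend continuously on $\theta$. We write $\omega|j$ for the first $j$ symbols of $\omega$.

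**Theorem 4.1.** *For $0<\alpha<\frac13$ and $0<\beta\le\alpha/2$, the system (8) satisfies Hypotheses 1–3, and $\mu$ is regular if and only if $\alpha\le3\beta$. Thus $\mu(\Sigma)=0$ for all cost functions (1) if $\alpha\le3\beta$, while the conclusion of Theorem 2.3 holds if $\alpha>3\beta$.*

We need two lemmas. The first also covers the case $\alpha=3\beta$, which Theorem 3.1 leaves open.

**Lemma 4.2.** *Each $\mu_\theta$ vanishes on $C^\infty$ curves. If $\alpha\le3\beta$, it also vanishes on DC graphs.*

*Proof.* We begin with $\Lambda_0$. It is symmetric under $Y\mapsto-Y$, as one sees by negating all angles. The sequence $\omega$ with a single 1 in position $i+1$, and zeros elsewhere, gives the point $(\frac1{1-\alpha}-c_1\alpha^i,\ c_2\beta^i)$, where $c_1>0$ and $|c_2-\sin\frac{4\pi}3|\le\frac15$. In particular $c_2\ne0$. Consequently,
$$\Lambda_0\text{ lies neither on the graph of a function of }X\text{ nor on finitely many vertical lines.}\tag{9}$$

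Suppose that $\mu_\theta(\Gamma)>0$, where $\Gamma$ is an embedded smooth curve or a DC graph. Choose a typical $\omega$ with $(X_*,Y_*)=(X_\omega(\theta),Y_\omega(\theta))\in\Gamma$. Let $L_m$ be the affine map by which $f^m$ sends the slice at $\theta_m$ into the slice at $\theta$. Its linear part is $\operatorname{diag}(\alpha^m,\beta^m)$, and it carries $\mu_{\theta_m}$ to $\mu_\theta$ conditioned on $\omega|m$. Put $\Gamma_m=Q\cap L_m^{-1}\Gamma$.

By martingale convergence, $\mu_{\theta_m}(\Gamma_m)\to1$. Since $\omega$ contains arbitrarily long blocks of zeros, $\theta_m\to0$ along a subsequence. Along this subsequence, every point of $\Lambda_0$ is a limit of points of $\Gamma_m$.

The curve $\Gamma$ has at most countably many corners, so it has a tangent at $(X_*,Y_*)$. If the tangent is not horizontal, then $|X-X_*|\le C|Y-Y_*|$ on $\Gamma$ near this point. Then $\Gamma_m$ has width $O((\beta/\alpha)^m)$, and $\Lambda_0$ lies on a vertical line, contrary to (9). So $\Gamma$ is locally a graph $Y=\eta(X)$ with $\eta'(X_*)=0$.

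Suppose that $\eta$ is smooth, and choose $k$ with $\alpha^{k+1}<\beta$. Taylor's formula gives polynomials $p_m$ of degree at most $k$ with $|Y-p_m(X)|\le C(\alpha^{k+1}/\beta)^m$ on $\Gamma_m$. Divide by the norm of the coefficient vector of $Y-p_m(X)$, which is at least one, and pass to a further subsequence. We obtain $cY=p(X)$ on $\Lambda_0$, for a number $c$ and a polynomial $p$ which are not both zero. This contradicts (9).

Suppose now that $\eta$ is DC and $\alpha\le3\beta$. Put
$$I_m=[X_*-3\alpha^m,X_*+3\alpha^m],\qquad H_m=3^m\mu_\theta(\Gamma\cap(I_m\times\mathbb R)).$$
By Lemma 3.3(b), for large $m$,
$$|\eta'|\le C(\beta/\alpha)^mH_m\quad\text{and}\quad|\eta-Y_*|\le3C\beta^mH_m\qquad\text{on }I_m.\tag{10}$$
The three image rectangles in a slice are uniformly separated. Hence there is $c>0$ such that $|X_{\omega'}(\theta)-X_*|\le c\alpha^j$ and $|Y_{\omega'}(\theta)-Y_*|\le c\beta^j$ together imply $\omega'|j=\omega|j$.

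Let $l\ge0$ be the least integer with $3\alpha^l\le c$ and $3C\beta^lH_m\le c$. If $l<m$, then all points of $\Lambda_\theta\cap\Gamma$ over $I_m$ share their first $m-l$ symbols, so $H_m\le3^l$. For $l\ge m$ this bound is trivial. Thus
$$H_m\le3^l\le C'(1+H_m)^{\log3/|\log\beta|}.$$
The exponent is less than one, so $H_m$ is bounded. By (10), the $\Gamma_m$ lie on graphs with a common Lipschitz constant. Then $\Lambda_0$ lies on a graph too, contrary to (9). ∎

The second lemma is a transversality estimate of the kind used in the dimension theory of solenoids; compare [18].

**Lemma 4.3.** *For every $\varepsilon>0$ there are $c\in(0,1)$ and a set $\mathcal G$ of pairs $(\theta,\omega)$, of positive probability, such that*
$$|X_\omega(\theta)-X_{\omega'}(\theta)|\ge c\,\alpha^{(1+\varepsilon)j}\qquad\text{whenever }(\theta,\omega)\in\mathcal G\text{ and }\omega'|j\ne\omega|j.\tag{11}$$

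*Proof.* Let $\omega_1\ne\omega_1'$ and $\Delta=X_\omega-X_{\omega'}$. The first terms of the two series contribute a vector of length $|e^{i\theta_1}-e^{i\theta_1'}|=\sqrt3$ to $(\Delta,3\Delta')$. The other terms contribute length at most $2\alpha/(1-\alpha)<1$. Hence $|(\Delta,3\Delta')|\ge\sqrt3-1$.

Since $\Delta'$ and $\Delta''$ are uniformly bounded, $[0,2\pi]$ splits into a bounded number of intervals, on each of which $|\Delta|$ or $|\Delta'|$ exceeds a fixed positive constant. So the set $\{|\Delta|\le t\}$ has length at most $Ct$, uniformly in $\omega$ and $\omega'$.

Put $\sigma(\theta,\omega)=\min\{|X_\omega(\theta)-X_{\omega'}(\theta)|:\omega_1'\ne\omega_1\}$. The word $\omega'|k$ determines $X_{\omega'}$ to within $3\alpha^k$. A union bound over these words gives $\mathbb P(\sigma\le\alpha^k)\le C(3\alpha)^k$. As $3\alpha<1$, we obtain $\mathbb P(\sigma\le t)\le Ct^\kappa$ for some $\kappa>0$.

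The variable $\sigma_m=\sigma(\theta_m,(\omega_{m+1},\omega_{m+2},\dots))$ has the same law as $\sigma$. Therefore the event
$$\mathcal G=\{\sigma_m\ge c\alpha^{\varepsilon m}\text{ for all }m\ge0\}$$
has probability at least $1-Cc^\kappa/(1-\alpha^{\varepsilon\kappa})$, which is positive for small $c$. If $\omega'$ first differs from $\omega$ in position $m+1\le j$, then $|X_\omega(\theta)-X_{\omega'}(\theta)|\ge\alpha^m\sigma_m$, and (11) follows. ∎

*Proof of Theorem 4.1.* Hypotheses 1 and 2 follow from the description of $\mu$, and Hypothesis 3 from Lemma 4.2. Let $\alpha\le3\beta$. By Lemmas 3.3(a) and 4.2, a convex function has almost surely no corner along the slices. By Rademacher's theorem it has almost surely none along the unstable direction. So $\mu$ is regular.

Now let $\alpha>3\beta$. Choose $\varepsilon>0$ with
$$\beta(3/\alpha)^{1+\varepsilon}<1,\tag{12}$$
and take $c$ and $\mathcal G$ from Lemma 4.3. We will show that on $\mathcal G$ the coordinate $Y$ is a DC function of $(\theta,X)$.

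For a function $M$ on $[0,2\pi]\times[-\frac32,\frac32]$, let $\|M\|$ be the infimum of $\|\varphi_1\|_{\rm Lip}+\|\varphi_2\|_{\rm Lip}$ over all representations $M=\varphi_1-\varphi_2$ with convex $\varphi_1,\varphi_2$. Here $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. The norm $\|\cdot\|$ is bounded by a multiple of the $C^2$ norm, and a series with summable norms has a DC sum. From $|M|=2\max\{\varphi_1,\varphi_2\}-(\varphi_1+\varphi_2)$ we get $\|\,|M|\,\|\le3\|M\|$. Hence the maximum and the minimum of $M$ and $M'$ have norm at most $2(\|M\|+\|M'\|)$.

Given $j\ge1$, let $k$ be the least integer with $6\alpha^k\le c\alpha^{(1+\varepsilon)j}$. Then $j\le k\le(1+\varepsilon)j+C$. For a word $v$ of length $k$, let $X_v(\theta)$ be the corresponding partial sum with $k$ terms, so that $|X_\omega-X_{\omega|k}|\le2\alpha^k$. For a word $w$ of length $j$, let $\theta_j^w$ be the corresponding angle $\theta_j$, an affine function of $\theta$. Define
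$$T_v(\theta,X)=\max\{0,\ 4-\alpha^{-k}|X-X_v(\theta)|\},$$
$$M_j(\theta,X)=-1+\sum_{|w|=j}\min\Big\{1+\sin2\theta_j^w,\ \sum_{|v|=k,\ v|j=w}T_v(\theta,X)\Big\}.$$

Let $(\theta,\omega)\in\mathcal G$ and $X=X_\omega(\theta)$. Then $T_{\omega|k}\ge2$. If $v|j\ne\omega|j$, then (11) gives $|X-X_v(\theta)|\ge4\alpha^k$, so $T_v=0$. Consequently,
$$M_j(\theta,X_\omega(\theta))=\sin2\theta_j\qquad\text{for }(\theta,\omega)\in\mathcal G.$$

The functions $X_v$ and $\sin2\theta_j^w$ are uniformly bounded in $C^2$. Hence $\|T_v\|\le C\alpha^{-k}$, and
$$\|M_j\|\le C\,3^k\alpha^{-k}\le C'(3/\alpha)^{(1+\varepsilon)j}.$$
By (12), the sum $\sum_j\beta^{j-1}M_j$ is a difference $\varphi_1-\varphi_2$ of convex functions. For $(\theta,\omega)\in\mathcal G$, its value at $(\theta,X_\omega(\theta))$ is $Y_\omega(\theta)$.

The function $\max\{\varphi_1(\theta,X),\ \varphi_2(\theta,X)+Y\}$ is convex in the coordinates $(\theta,X,Y)$. It is not differentiable in $Y$ where $Y=\varphi_1-\varphi_2$, and this set has positive $\mu$-measure. Multiply the function by a smooth nonnegative cutoff, supported in the interior of the coordinate domain and equal to one near a part of this set of positive measure. The result is a semiconvex $\Phi$ on $\mathbb R^3$ with $\mu(S(\Phi))>0$. ∎

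**Corollary 4.4.** *Let $\chi_1>0>\chi_2\ge\chi_3$ satisfy $\chi_1<\min\{-\chi_2,\chi_2-\chi_3\}$. Then a positive multiple of $(\chi_1,\chi_2,\chi_3)$ is the Lyapunov spectrum of a system in $\mathbb R^3$ which satisfies Hypotheses 1–3 and for which the conclusion of Theorem 2.3 holds.*

*Proof.* Rescale so that $\chi_1=\log3$. Apply Theorem 4.1 with $\alpha=e^{\chi_2}<\frac13$ and $\beta=e^{\chi_3}<\alpha/3$. ∎

The usual notions of size do not detect the threshold $\alpha=3\beta$. For all parameters in Theorem 4.1, $\mu$ vanishes on every $C^\infty$ surface, by Sard's theorem and Lemma 4.2. For all these parameters it also gives positive mass to a Lipschitz surface. To see this, choose $\varepsilon$ with $\alpha^{1+\varepsilon}\ge\beta$; then (11) makes $Y$ a Lipschitz function of $(\theta,X)$ on $\mathcal G$. Finally, the attractor is covered by $3^m$ tubes of bounded length and width $O(\alpha^m)$. Its dimension is thus at most $1+\log3/|\log\alpha|$, which can be arbitrarily close to one on either side of the threshold.

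## 5. Discussion of background error and general running costs

In WC-4DVar with background error, $x_0$ is free and a term $\frac12(x_0-\xi)^TB_0(x_0-\xi)$ with $B_0>0$ is added to (1), possibly together with an observation at time zero. This is Problem 1 with $n+1$ steps and initial condition $f^{-1}(\xi)$. Since $\mu$ is invariant, our uniqueness results hold for almost every background state $\xi$. The counterexamples carry over if there is an observation at time zero.

More general running costs $L_k(x,u)$ are admitted in [2]. In that generality, Theorem 3.3 of [2] needs an additional assumption. Take $E=\mathbb R$, $n=1$, $f=\mathrm{id}$, and
$$L_1(x,u)=(x-u)^2+(x^2-1)^2\ge\tfrac12u^2-2.$$
Hypotheses 1–4 of [2] hold and the value function is $\xi^2$, yet both $x_1=1$ and $x_1=-1$ are optimal for every $\xi$. The argument in [2] requires the map $u\mapsto\mathrm D_2L_k(z+u,u)$ to be injective for each $z$. This is true for (1), so the result quoted in our introduction is not affected.

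Our results have three limitations. Sharpness of (2) is proved only for $d=3$. Equality in (2) is decided only for the family (8). Finally, the observation function in Theorem 2.3 is tailored to $\mu$ and $n$, and is only shown to be $C^{1,1}$. This is within the $C^1$ setting of [2], but we have not decided whether the solenoids admit a counterexample with a $C^\infty$ observation function.

## References

[1] C. Bandt and A. Kravchenko, *Differentiability of fractal curves*, Nonlinearity, 24 (2011), pp. 2717–2728.

[2] J. Bröcker, *Existence and uniqueness for four-dimensional variational data assimilation in discrete time*, SIAM J. Appl. Dyn. Syst., 16 (2017), pp. 361–374.

[3] J. Bröcker, *Existence and uniqueness for variational data assimilation in continuous time*, arXiv:1805.09269.

[4] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

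[5] C. Christof and D. Hafemeyer, *On the nonuniqueness and instability of solutions of tracking-type optimal control problems*, arXiv:2007.08250.

[6] G. Cox, *Almost sure uniqueness of a global minimum without convexity*, Ann. Statist., 48 (2020), pp. 584–606.

[7] A. Fathi and M. Zavidovique, *Ilmanen's lemma on insertion of $C^{1,1}$ functions*, Rend. Semin. Mat. Univ. Padova, 124 (2010), pp. 203–219.

[8] D.-J. Feng and A. Käenmäki, *Self-affine sets in analytic curves and algebraic surfaces*, Ann. Acad. Sci. Fenn. Math., 43 (2018), pp. 109–119.

[9] N. Gigli, *On the inverse implication of Brenier–McCann theorems and the structure of $(\mathcal P_2(M),W_2)$*, Methods Appl. Anal., 18 (2011), pp. 127–158.

[10] M. W. Hirsch, *Differential Topology*, Grad. Texts in Math. 33, Springer, New York, 1976.

[11] B. Kalinin and V. Sadovskaya, *Normal forms for non-uniform contractions*, J. Mod. Dyn., 11 (2017), pp. 341–368; numbering as in arXiv:1604.03963.

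[12] E. Kalnay, *Atmospheric Modeling, Data Assimilation and Predictability*, Cambridge University Press, Cambridge, UK, 2003.

[13] F. Ledrappier and J.-M. Strelcyn, *A proof of the estimation from below in Pesin's entropy formula*, Ergodic Theory Dynam. Systems, 2 (1982), pp. 203–219.

[14] F. Ledrappier and L.-S. Young, *The metric entropy of diffeomorphisms, Parts I and II*, Ann. of Math. (2), 122 (1985), pp. 509–574.

[15] D. M. Oberlin, *Affine dimension: Measuring the vestiges of curvature*, Michigan Math. J., 51 (2003), pp. 13–26.

[16] D. Pighin, *Nonuniqueness of minimizers for semilinear optimal control problems*, arXiv:2002.04485.

[17] D. Ruelle, *Ergodic theory of differentiable dynamical systems*, Publ. Math. Inst. Hautes Études Sci., 50 (1979), pp. 27–58.

[18] K. Simon, *The Hausdorff dimension of the Smale–Williams solenoid with different contraction coefficients*, Proc. Amer. Math. Soc., 125 (1997), pp. 1221–1228.

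[19] L.-S. Young, *What are SRB measures, and which dynamical systems have them?*, J. Statist. Phys., 108 (2002), pp. 733–754.

[20] L. Zajíček, *On the differentiation of convex functions in finite and infinite dimensional spaces*, Czechoslovak Math. J., 29 (1979), pp. 340–348.
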